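# Limits of Cut-Based Bounds for Quadratic Assignment Problems Associated with Hamming Distance Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study quadratic assignment problems (QAPs) with a symmetric nonnegative flow matrix and the Hamming distance matrix of order $n=2^d$. The semidefinite relaxation of Mittelmann and Peng can underestimate the optimum by a factor of order $\log n$. Since the Hamming matrix is a sum of cut matrices, the natural remedy is to add cut inequalities. We determine what all of them together can achieve: the worst-case ratio is $\Theta(\log\log n)$. The upper bound needs only the cut cone and row constraints of Gilmore–Lawler type. The lower bound holds even if one also imposes the doubly nonnegative relaxation and any fixed level of the reformulation-linearization hierarchy, and it persists after $n^{1-o(1)}$ facilities have been fixed by branching. The examples are 0–1 matrices built from Reed–Muller codes.

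**Key words.** Quadratic Assignment Problem (QAP), Semidefinite Programming (SDP), Hamming Distance, Cut Cone, Integrality Gap.

## 1 Introduction

We consider the quadratic assignment problem

$$\mathrm{OPT}(A)=\min_{X\in\Pi}\operatorname{Tr}(AXBX^T),\tag{1}$$

where $\Pi$ is the set of permutation matrices of order $n=2^d$ and $B$ is the Hamming distance matrix of $\{0,1\}^d$. Throughout, $A\ne0$ is symmetric and nonnegative with zero diagonal. We write $E$ for an all-ones matrix and put $\lambda=\log_2d=\log_2\log_2n$. Problem (1) models the assignment of binary codewords to the symbols of a source.

Exact methods for QAPs depend on lower bounds. The Gilmore–Lawler bound [6, 15] treats one row of $XBX^T$ at a time. The reformulation-linearization technique (RLT) [1, 2] and the doubly nonnegative (DNN) relaxation [25] are stronger and more expensive, and the latter underlies recent solvers [5, 8]. Mittelmann and Peng [19] obtained a small SDP for (1) from the fact that $\frac dnE-\frac2nB$ is a projection. Brixius [5] recently strengthened the DNN bound by triangle inequalities on the indicators of regions of locations, choosing the regions so that the distance matrix is the sum of their cuts.

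The last two approaches have a common source. The matrix $D=XBX^T$ is a sum of $d$ cut matrices. Both the constraint $\frac d2E-D\succeq0$ of [19] and the triangle inequalities follow from this fact, as do many other inequalities. We ask how good the bound would be if all of them could be imposed. The *gap* of a relaxation is the supremum over $A$ of the ratio of $\mathrm{OPT}(A)$ to the bound.

We show that the gap is then $\Theta(\log\log n)$. Cut inequalities and row constraints suffice to reach this order. Adding the DNN relaxation, the regional triangle inequalities for every region, and any fixed level of the RLT hierarchy improves it by at most a constant factor. The precise statement is Theorem 2.6.

We know of no earlier superconstant gap for (1) in the presence of all cut inequalities. The gap constructions for sparsest cut [12, 20, 22] produce metrics that are far from the cut cone, so these inequalities exclude them. Our flow graph is the short code graph of Barak et al. [3]. They used it, following [12, 24], against SDP relaxations of unique games strengthened by local distributions. The new part here is the feasible point, which must lie in the cut cone and satisfy the assignment equations exactly. Krauthgamer and Lee [13] found a similar logarithmic loss between volume growth and embeddability for lattices with the maximum norm.

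Section 2 defines the relaxations and states the main theorem. Section 3 proves the upper bound, and Section 4 constructs the examples. Section 5 contains closing remarks.

## 2 Relaxations based on the cut structure of the Hamming matrix

We describe a weak relaxation and a strong one. The weak one uses only the variable $D$, which stands for $XBX^T$.

**Definition 2.1.** *For a set $S$ of facilities, let $\delta_S(u,v)$ be 1 if $S$ contains exactly one of $u,v$, and 0 otherwise. The cut cone $\mathcal C$ consists of the nonnegative combinations of the matrices $\delta_S$. The set $\mathcal R$ consists of the symmetric matrices with zero diagonal in which every row is a convex combination of rearrangements of a row of $B$. We put*

$$\mu_{\rm cut}(A)=\min\{\operatorname{Tr}(AD):D\in\mathcal C\cap\mathcal R\}.$$

A row of $B$ has exactly one zero, so every $D\in\mathcal R$ has off-diagonal entries at least 1.

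**Definition 2.2.** *Let $k\ge2$. A $k$-local assignment $p$ of a finite set $V$ to a finite set $\Lambda$ specifies a probability distribution on the injections $T\to\Lambda$ for every $T\subseteq V$ with $|T|\le k$. These distributions must be consistent under restriction. We write $p(F)$ for the probability of a partial assignment $F$. We call $p$ semidefinite if the matrix*

$$W_{ux,vy}=p(u\to x,\ v\to y)$$

*is positive semidefinite. We call $p$ complete if $|V|=|\Lambda|$ and $\sum_vp(F,\ v\to y)=p(F)$ for every $y\in\Lambda$ and every partial assignment $F$ of at most $k-1$ facilities.*

The complete $k$-local assignments are the feasible points of the level-$(k-1)$ RLT relaxation. If $p$ is also semidefinite, then $W$ is feasible for the DNN relaxation.

When $\Lambda$ is a hypercube, let $\sigma_i(u)\in\{-1,1\}$ encode the $i$-th coordinate of the location of $u$. Then $p$ assigns first and second moments to these variables. It also defines the matrix of expected distances

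$$D(p)_{uv}=\sum_{x,y}B_{xy}\,p(u\to x,\ v\to y).$$

**Definition 2.3.** *A complete local assignment to $\{0,1\}^d$ is cut-consistent if these first and second moments are those of a genuine random tuple $(\sigma_1,\dots,\sigma_d)$ of sign vectors, each with sum zero. We let $\mu_k(A)$ be the minimum of $\operatorname{Tr}(AD(p))$ over all complete, semidefinite, cut-consistent $k$-local assignments.*

Cut-consistency imposes every valid inequality of the Boolean quadric polytope on the $nd$ half-cube indicators jointly. It also imposes every inequality that is valid because each half-cube holds $n/2$ facilities.

For comparison, model (30) of [19] minimizes $\operatorname{Tr}(AD)$ with $D=\frac d2E-\frac n2Y$, subject to

$$y_{uu}=\tfrac dn,\qquad YE=0,\qquad y_{uv}\le\tfrac{d-2}n\ \ (u\ne v),\qquad 0\preceq Y\preceq I.\tag{2}$$

By Theorem 3.3 of [19], it gives the same bound as their larger model (17).

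**Proposition 2.4.** *If $p$ is feasible for $\mu_k$, then $D(p)\in\mathcal C\cap\mathcal R$ and $Y=\frac dnE-\frac2nD(p)$ satisfies (2). Moreover, $p$ satisfies the Gilmore–Lawler cuts of [19, Section 3.3] and the regional triangle inequalities of [5] for every set of locations. In particular, $\mu_{\rm cut}\le\mu_k\le\mathrm{OPT}$.*

*Proof.* Cut-consistency gives $D(p)\in\mathcal C$. If $p(u\to x)>0$, then the matrix with entries $p(u\to x,v\to y)/p(u\to x)$, indexed by $(v,y)$, is doubly stochastic. By Birkhoff's theorem, row $u$ of $D(p)$ is the expected row of distances under a random permutation that sends $u$ to $x$ with probability $p(u\to x)$. This gives $D(p)\in\mathcal R$, the linear constraints in (2), and the Gilmore–Lawler cuts.

The map $\Phi(Z)_{uv}=\sum_{x,y}Z_{xy}W_{ux,vy}$ preserves semidefiniteness and fixes $I$ and $E$. It sends the projection $\frac dnE-\frac2nB$ to $Y$, so $0\preceq Y\preceq I$. Finally, a regional triangle inequality involves three facilities and the indicator of one region. For $k\ge3$, the three facilities have a genuine joint distribution, so the inequality holds. (This last assertion of the proposition is made only for $k\ge3$.) $\square$

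**Example 2.5.** Model (2) has gap at least $(\frac12-o(1))d$. Let $K$ be a power of two with $2d\le K<4d$. Split the facilities into $K$ equal classes, let $C$ be the 0–1 matrix of this equivalence relation, and put $A=C-I$. For large $d$, the matrix

$$Y=\frac{d-2}n\cdot\frac{KC-E}{K-1}+\frac2n\cdot\frac{nI-E}{n-1}$$

satisfies (2) and gives distance $n/(n-1)$ within each class. On the other hand, subadditivity of entropy and Pinsker's inequality show that the $\pm1$ coordinate means $m_i$ of a set of density $1/K$ satisfy $\sum_im_i^2\le2\ln K$. The average distance within such a set is therefore at least $d/2-\ln K$.

Our main result is the following.

**Theorem 2.6.** *There are absolute constants $c>0$ and $d_0$ such that the following statements hold.*

*(i) For every $d\ge2$ and every symmetric nonnegative $A$ with zero diagonal,*

$$\mathrm{OPT}(A)\le110\,\lambda\,\mu_{\rm cut}(A).$$

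*(ii) For every $d\ge d_0$ there is such a matrix $A\ne0$, with entries in $\{0,1\}$, for which*

$$\mathrm{OPT}(A)\ge\frac{c\lambda}k\,\mu_k(A)\qquad(2\le k\le\lambda).$$

*This inequality remains true if the relaxation defining $\mu_k$ is required to respect any given partial assignment of at most $n/(d\,2^{\lceil d^{2/3}\rceil})$ facilities.*

Thus, for fixed $k$, every bound between $\mu_{\rm cut}$ and $\mu_k$ has gap $\Theta(\log\log n)$. The last sentence of (ii) covers the constraint $x_{11}=1$ proposed in [19].

## 3 An upper bound on the gap

We prove a slightly more general form of Theorem 2.6(i), which follows by taking $D'=D$. The rounding uses random parities of cuts, as in [14]. Its analysis is a collision count of the kind used for the leftover hash lemma [9] and for sparse hashing [18].

**Theorem 3.1.** *Let $d\ge2$, $D\in\mathcal R$ and $D'\in\mathcal C$, with $D'\ge D$ entrywise. Then $\mathrm{OPT}(A)\le110\,\lambda\operatorname{Tr}(AD')$.*

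*Proof.* Put $w_u=\sum_va_{uv}$, so that $\sum_uw_u\le\operatorname{Tr}(AD')$. Every assignment costs at most $d\sum_uw_u$, so we may assume $d\ge20$. Let

$$\gamma=150\ln d,\qquad \ell=\lceil2\lambda\rceil,\qquad m=d-\ell\ge d/2,\qquad L=2^\ell.$$

Write $D'=\sum_Sy_S\delta_S$, and draw independent Poisson variables $Z_S$ with means $\gamma y_S/d$. Give facility $u$ the bit $\sum_{S\ni u}Z_S\bmod2$. The bits of $u$ and $v$ agree with probability $(1+e^{-2\gamma D'_{uv}/d})/2$. Repeating this independently $m$ times gives words $h(u)\in\{0,1\}^m$ with

$$\mathbb E\|h(u)-h(v)\|_1\le\gamma D'_{uv},\qquad\Pr[h(u)=h(v)]=2^{-m}\bigl(1+\varphi(D'_{uv})\bigr),\tag{3}$$

where $\varphi(t)=(1+e^{-2\gamma t/d})^m-1$.

The function $\varphi$ is nonnegative, decreasing and convex. Since $D'\ge D$ and $D\in\mathcal R$, every $u$ satisfies

$$\sum_v\varphi(D'_{uv})\le\sum_{t=0}^d\binom dt\varphi(t)=:n\eta.\tag{4}$$

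We claim that $\eta\le5/d^2$. For $t\ge d/100$ we have $\varphi(t)\le(1+d^{-3})^d-1\le2/d^2$. For smaller $t$, the inequality $(1+e^{-z})/2\le e^{-\min(z,1)/4}$ gives

$$\varphi(t)\le2^m\bigl(e^{-\gamma t/4}+e^{-d/8}\bigr).$$

Now $\sum_t\binom dte^{-\gamma t/4}\le2$ and $\sum_{t<d/100}\binom dt\le(100e)^{d/100}\le e^{d/8}$. These terms therefore contribute at most $3\cdot2^m\le3n/d^2$ to (4), which proves the claim.

Process the facilities in nonincreasing order of $w_u$. Put $u$ at a free location with prefix $h(u)$ if there is one, and otherwise set $u$ aside. At the end, put the facilities that were set aside at the remaining locations.

Let $U$ be an initial segment of the order, with $|U|=\beta n$. Let $N_y$ count the $u\in U$ with $h(u)=y$. By (3) and (4),

$$\mathbb E\sum_y(N_y-\beta L)^2=2^{-m}\sum_{u,v\in U}\varphi(D'_{uv})\le|U|L\eta.$$

The number of members of $U$ that are set aside is $\sum_y(N_y-L)_+$. If $\beta\le1/2$, then $(N_y-L)_+\le(N_y-\beta L)^2/(2L)$, so its expectation is at most $|U|\eta/2$. If $\beta>1/2$, the Cauchy–Schwarz inequality bounds its expectation by $\sqrt{n|U|\eta}\le|U|\sqrt{2\eta}$. Both bounds are at most $3.5|U|/d$.

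Summation by parts now shows that the facilities set aside have expected total weight at most $(3.5/d)\sum_uw_u$. Pairs involving them cost at most $7\sum_uw_u$ in expectation. Every other pair is at distance at most $\|h(u)-h(v)\|_1+\ell$. The expected total cost is at most $(\gamma+\ell+7)\operatorname{Tr}(AD')\le110\lambda\operatorname{Tr}(AD')$. $\square$

Optimization over the cut cone is intractable in general. For some sparse flow matrices, however, the triangle inequalities suffice. This bears on the question about sparsity raised at the end of [19].

**Corollary 3.2.** *Let $d\ge2$. Suppose $A$ is supported on a connected graph all of whose weighted shortest-path metrics embed into $\ell_1$ with distortion at most $\alpha$. Then the minimum of $\operatorname{Tr}(AD)$ over the matrices $D\in\mathcal R$ satisfying the triangle inequalities is at least $\mathrm{OPT}(A)/(110\alpha\lambda)$.*

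*Proof.* Give each edge $uv$ length $D_{uv}$. The resulting path metric $\bar D$ dominates $D$ and equals $D$ on edges. Choose $D'\in\mathcal C$ with $\bar D\le D'\le\alpha\bar D$ and apply Theorem 3.1. $\square$

By Birkhoff's theorem, this minimum is given by a linear program of polynomial size. One may take $\alpha=O(1)$ for series-parallel graphs [7] and, according to the preprint [23], for planar graphs.

## 4 A matching lower bound

This section has four parts. The first describes the flow graph and shows that every placement of it is expensive. The second gives two tools for building local assignments. The third builds an inexpensive feasible point, and the fourth completes the proof.

The idea is as follows. A label with about $\sqrt d$ possible values can be stored in unary. It then carries about $\lambda/2$ bits, while changing it costs distance 2. The relaxation accepts labels that change along only an $O(k/\lambda)$ fraction of the edges, and so pays $O(k/\lambda^2)$ per bit. On our graph, a genuine placement pays $\Omega(1/\lambda)$ per bit.

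We assume that $d$ is sufficiently large and that $2\le k\le\lambda$. All estimates are uniform in $k$. Put

$$r=\lceil\log_2\lambda\rceil,\qquad\varepsilon=2^{-r},\qquad s=\lceil\lambda^4\rceil,\qquad M=\sum_{i\le r}\binom si.$$

Then $1/(2\lambda)<\varepsilon\le1/\lambda$ and $\lambda^4\le M\le(s+1)^r=d^{o(1)}$.

### 4.1 Properties of the flow graph

Let $V$ be the space of polynomial functions $\mathbb F_2^s\to\mathbb F_2$ of degree at most $r$, so that $|V|=2^M$. Let $G$ be the graph on $V$ that joins $f$ to $f+\tau$ whenever $\tau$ is the indicator of an affine subspace of codimension $r$. Write $\rho(f)=\mathbb E_\xi(-1)^{f(\xi)}$, so that $\rho(\tau)=1-2\varepsilon$.

We use three known facts.

(a) A nonzero member of $V$ is nonzero on at least an $\varepsilon$ fraction of the points. The dual code $V^\perp$ consists of the functions of degree at most $s-r-1$ and has minimum weight $2^{r+1}$ [16]. Hence the values of a uniform $f\in V$ at fewer than $2^{r+1}$ distinct points are independent uniform bits.

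(b) A multilinear polynomial $g$ of degree at most $j$ in independent uniform signs satisfies $\|g\|_4\le3^{j/2}\|g\|_2$. This is Bonami's inequality [21, Chapter 9].

(c) There is an absolute constant $\varepsilon_1>0$ with the following property [4, Theorem 1]. If $g:\mathbb F_2^s\to\mathbb F_2$ has relative distance $\delta$ from the functions of degree at most $j$, then its sum over a uniformly random affine subspace of dimension $j+1$ equals 1 with probability at least $\min\{2^j\delta,\varepsilon_1\}$.

The next lemma is the small-set expansion property proved in [3]. We include the argument for the form that we need. Put $c_1=\min\{1/10,\varepsilon_1\}$.

**Lemma 4.1.** *If $S\subseteq V$ has density $\theta\in[1/d,1/2]$, then $S$ cuts at least a $c_1\varepsilon\theta\log_2(1/\theta)$ fraction of the edges of $G$.*

*Proof.* Every character of $V$ has the form $\chi(f)=\prod_{\xi\in Z}(-1)^{f(\xi)}$. Let $|\chi|$ be the least size of such a set $Z$. By (c) with degree $s-r-1$,

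$$\Pr_\tau[\chi(\tau)=-1]\ge\min\{\varepsilon|\chi|/2,\varepsilon_1\}.$$

Put $t=\log_2(1/\theta)\in[1,2^r]$ and $j=\lfloor(t-1)/4\rfloor$. Let $g$ be the projection of $\mathbf 1_S$ onto the characters with $|\chi|\le j$. Since $4j<2^{r+1}$, fact (a) shows that the second and fourth moments of $g$ are the same as for independent signs. By Hölder's inequality and (b),

$$\|g\|_2^2=\langle g,\mathbf 1_S\rangle\le3^{j/2}\|g\|_2\,\theta^{3/4}.$$

Thus $\|g\|_2^2\le3^j\theta^{3/2}\le\theta/\sqrt2$. The characters with $|\chi|\ge j+1\ge t/5$ therefore carry Fourier weight at least $\theta/4$. The fraction of edges cut is

$$4\sum_\chi\widehat{\mathbf 1_S}(\chi)^2\Pr_\tau[\chi(\tau)=-1]\ge\theta\min\{\varepsilon t/10,\varepsilon_1\}\ge c_1\varepsilon\theta t,$$

where the last step uses $\varepsilon t\le1$. $\square$

**Corollary 4.2.** *Under every injection $V\to\{0,1\}^d$, the average length of an edge of $G$ is at least $c_1M/(8\lambda)$.*

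*Proof.* Let $\theta_i\le1/2$ be the frequency of the rarer value of coordinate $i$ on the image. Subadditivity of entropy gives $M\le2\sum_i\theta_i\log_2(1/\theta_i)$. The coordinates with $\theta_i<1/d$ contribute at most $2\lambda$ to the right side. Applying Lemma 4.1 to the others gives average length at least $c_1\varepsilon(M-2\lambda)/2\ge c_1M/(8\lambda)$. $\square$

Call $u,v\in V$ *near* if $\rho(u+v)^2>1/q$, where $q=\lceil\sqrt d\,\rceil$. Let $\nu$ be the number of vertices near a given vertex. We bound $\nu$ by the derivative method of [10, 11].

**Lemma 4.3.** $\log_2\nu=o(M/\lambda^2)$.

*Proof.* Suppose $\rho(f)>q^{-1/2}$, and put $t=\lceil\lambda\rceil$. Draw independent uniform vectors $a_1,\dots,a_t\in\mathbb F_2^s$, and let $a_I=\sum_{i\in I}a_i$. For fixed $\xi$, the points $\xi+a_I$ with $I\ne\emptyset$ are uniform and pairwise independent. Chebyshev's inequality gives

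$$\Pr\Bigl[\sum_{I\ne\emptyset}(-1)^{f(\xi+a_I)}\le0\Bigr]\le\frac q{2^t-1}<\frac\varepsilon2.$$

Hence, for some choice of the $a_i$, the identity

$$(-1)^{f(\xi)}=\operatorname{sign}\sum_{I\ne\emptyset}(-1)^{f(\xi+a_I)+f(\xi)}$$

fails on less than an $\varepsilon/2$ fraction of the points. By telescoping, its right side is determined by the $a_i$ and the functions $f(\xi+a_i)+f(\xi)$, which have degree at most $r-1$. By (a), these data determine $f$.

The space of functions of degree at most $r-1$ has dimension $M'$, where $s\le M'\le rM/(s-r+1)$. Replacing $f$ by $f+1$ handles negative $\rho(f)$. Therefore $\log_2\nu\le1+t(s+M')=O(Mr/\lambda^3)$. $\square$

### 4.2 Two tools for local assignments

A Poisson family of random cuts produces a partition in which two points stay together with a probability that is exponential in their distance. The next lemma shows that, on sets of at most $k$ points, the exponential can be replaced by a function that reaches zero. The same replacement is familiar from the theory of Archimedean copulas [17].

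**Lemma 4.4.** *Suppose a random subset of a finite set $V$ separates $u$ and $v$ with probability $y_{uv}$. Let $\psi\in C^k[0,1]$ satisfy $\psi(0)=1$ and $(-1)^j\psi^{(j)}\ge0$ for $0\le j\le k$. Then there are distributions on the partitions of the sets $T\subseteq V$ with $|T|\le k$, consistent under restriction, in which $u$ and $v$ share a block with probability $\psi(y_{uv})$.*

*Proof.* Represent the random subset as a piecewise constant family $S_\omega$, with $\omega$ uniform in $[0,1]$. Fix $T$. Call a sequence $\omega_1<\dots<\omega_j$ *effective* if each $S_{\omega_i}$ properly refines the partition of $T$ generated by its predecessors. Such a sequence has $j<k$. Let $m(\omega_1,\dots,\omega_j)$ be the measure of those $\omega$ for which $S_\omega$ properly refines the partition generated by the $S_{\omega_i}$ with $\omega_i<\omega$.

For a partition $\pi$ of $T$ and $\varphi\in C^k[0,1]$, define

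$$\mathcal L_{T,\pi}(\varphi)=\sum_j\int(-1)^j\varphi^{(j)}\bigl(m(\omega_1,\dots,\omega_j)\bigr)\,d\omega_1\cdots d\omega_j.$$

The integrals run over the effective sequences that generate $\pi$, and the empty sequence has mass one.

Take a Poisson process of rate $a\ge0$ on $[0,1]$, and refine $T$ by its cuts in increasing order. The sequence of points at which the partition changes has density $a^je^{-am(\omega_1,\dots,\omega_j)}$. Thus, for $\varphi(y)=e^{-ay}$, the number $\mathcal L_{T,\pi}(\varphi)$ is the probability that the final partition is $\pi$. For these functions and for $T'\subseteq T$ we obtain

$$\sum_\pi\mathcal L_{T,\pi}(\varphi)=\varphi(0),\qquad\sum_{\pi:\,\pi|_{T'}=\pi'}\mathcal L_{T,\pi}(\varphi)=\mathcal L_{T',\pi'}(\varphi),\qquad\mathcal L_{\{u,v\},\{\{u,v\}\}}(\varphi)=\varphi(y_{uv}).$$

These identities are linear and continuous in $\varphi\in C^k[0,1]$. Polynomials in $e^{-y}$ are dense in that space, so the identities also hold for $\psi$. The sign conditions give $\mathcal L_{T,\pi}(\psi)\ge0$, and these numbers are the required probabilities. $\square$

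The second tool fills unused locations with additional facilities.

**Lemma 4.5.** *Let $p$ be a semidefinite $k$-local assignment of $V$ to $\Lambda$, with $n_0=|\Lambda|-|V|\ge k$. Suppose that*

$$\sum_{v\in V}p(F,\ v\to y)\le p(F)/k\tag{5}$$

*whenever $F$ assigns at most $k-1$ facilities and does not use $y$. Then $p$ extends to a complete semidefinite $k$-local assignment that is invariant under permutations of the $n_0$ new facilities.*

*Proof.* Introduce variables $z_{ux}$, and let $z_F$ be the monomial of a partial assignment $F$. The probabilities $p$ define a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $k$. Within this degree it respects the relations

$$z_{ux}^2=z_{ux},\qquad z_{ux}z_{vx}=0\ \ (u\ne v),\qquad\sum_xz_{ux}=1.$$

Put $o_y=\sum_vz_{vy}$ and $h_y=1-o_y$. It then also respects $h_y^2=h_y$, $h_yz_{uy}=0$ and $\sum_yh_y=n_0$.

Consider a partial assignment that places old facilities according to $F$ and puts $j$ new facilities at distinct unused locations $y_1,\dots,y_j$, where $|F|+j\le k$. Give it probability

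$$\frac{\tilde{\mathbb E}[z_Fh_{y_1}\cdots h_{y_j}]}{n_0(n_0-1)\cdots(n_0-j+1)}.\tag{6}$$

The numerator is $s_0-s_1+s_2-\cdots$, where

$$s_i=\sum_{I\subseteq\{1,\dots,j\},\,|I|=i}\tilde{\mathbb E}\Bigl[z_F\prod_{l\in I}o_{y_l}\Bigr]\ge0.$$

By (5), $(i+1)s_{i+1}\le(j-i)s_i/k$. Hence the $s_i$ are nonincreasing and (6) is nonnegative.

Summing (6) over the location of an old facility removes that facility, because $\sum_xz_{ux}=1$. Summing over $y_j$ replaces $h_{y_j}$ by $n_0-j+1$. This proves consistency. Completeness follows from $o_y+h_y=1$.

For semidefiniteness, put $H_{xy}=\tilde{\mathbb E}[h_xh_y]$, and let $\Delta$ be the diagonal part of $H$. In the extended matrix $W$, a new facility has diagonal block $\Delta/n_0$, and two distinct new facilities have block $(H-\Delta)/(n_0(n_0-1))$. Thus $W$ is the sum of two matrices. The first is the moment matrix of the forms $z_{ux}$ for old facilities and $h_x/n_0$ for new ones. It is positive semidefinite by hypothesis, since $1=\sum_xz_{ux}$. The second is supported on the new facilities and equals

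$$\Bigl(I-\frac E{n_0}\Bigr)\otimes\frac{n_0\Delta-H}{n_0(n_0-1)}.$$

The matrix $n_0\Delta-H$ has nonpositive off-diagonal entries and zero row sums. Hence the second matrix is also positive semidefinite. $\square$

### 4.3 A feasible point for one copy of the graph

Put

$$J=\lceil3M/\lambda\rceil,\qquad b=\lceil M/\lambda^2\rceil,\qquad N=2^b,\qquad d'=\lceil d^{2/3}\rceil.$$

For large $d$, Lemma 4.3 and the bounds on $M$ give

$$Jq+b\le d',\qquad M<d',\qquad 2^M(2/q)^J\le1,\qquad k\le\varepsilon q,\qquad\frac{k\nu+1}{N-k}\le\frac1k.\tag{7}$$

**Proposition 4.6.** *Add $2^{d'}-|V|$ facilities to $V$. The enlarged set has a complete, semidefinite, cut-consistent $k$-local assignment $p$ to $\{0,1\}^{d'}$ such that $D(p)_{uv}\le53kM/\lambda^2$ on every edge of $G$.*

*Proof.* We first construct $p$ on $V$ and then verify the constraints in turn.

*Construction.* For independent uniform points $\xi,\xi'$, the set $\{u:u(\xi)\ne u(\xi')\}$ separates $u$ and $v$ with probability $(1-\rho(u+v)^2)/2$. Apply Lemma 4.4 with $\psi(y)=(1-2y)_+^{k+1}$. Then, with probability $\varepsilon$, replace the partition by the partition into singletons. The probability that $u$ and $v$ share a block is

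$$P_{uv}=(1-\varepsilon)\rho(u+v)^{2k+2}+\varepsilon\,\mathbf 1_{u=v}.$$

This is the second-moment matrix of a random sign vector. With probability $1-\varepsilon$, use the signs $(-1)^{u(\xi_1)+\dots+u(\xi_{2k+2})}$ for independent uniform $\xi_i$. Otherwise use independent signs. In particular, $P\succeq0$.

In one *round* on a set $T$ with $|T|\le k$, draw the partition above and give each block an independent uniform label in $\{1,\dots,q\}$. Perform $J$ independent rounds, so that each $u\in T$ receives a label vector. Next give each facility a *tag* in $\{0,1\}^b$. Within each class of facilities with equal label vectors, draw the tags uniformly without replacement, and do so independently for different classes.

The location of $u$ consists of its $J$ labels, each written as a unit vector in $\{0,1\}^q$, followed by its tag and then by zeros. By (7), this fits in $d'$ coordinates. The resulting distributions are consistent and are supported on injections.

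*Semidefiniteness.* The matrix of pairwise label probabilities for one round is

$$\frac{E\otimes E}{q^2}+\frac1q\,P\otimes\Bigl(I-\frac Eq\Bigr)\succeq0.$$

The corresponding matrix $U$ for $J$ rounds is a principal submatrix of its $J$-th Kronecker power, so $U\succeq0$.

Distinct $u,v$ have equal label vectors with probability $\kappa(u+v)=(P_{uv}+(1-P_{uv})/q)^J$. This is at most $(2/q)^J$ unless $u$ and $v$ are near. By (7),

$$\sum_{f\ne0}\kappa(f)\le\nu+1\le N-1.$$

Define $\Gamma_{uu}=1$ and $\Gamma_{uv}=-\kappa(u+v)/(N-1)$ for $u\ne v$. This is also the second-moment matrix of a random sign vector. Choose $f\ne0$ with probability $\kappa(f)/(N-1)$, and give the two members of each pair $\{u,u+f\}$ opposite random signs, independently over the pairs. With the remaining probability, use independent signs. Hence $\Gamma\succeq0$.

Put $Q=I-E/N$. The joint distribution of two tags is $E/N^2$ if they are independent, $E/N^2+Q/N$ if they are identical, and $E/N^2-Q/(N(N-1))$ if they are drawn without replacement. On the locations in use, it follows that

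$$W=U\otimes\frac E{N^2}+\Gamma\otimes\frac I{q^J}\otimes\frac QN\succeq0.$$

*Completion.* Let $|T|\le k-1$, and suppose $w$ is near no member of $T$. In one round, every labelling $\alpha$ of $T$ has probability at least $\varepsilon q^{-(k-1)}$. The probability that $w$ shares a block with a member of $T$ is at most $kq^{-(k+1)}$. If it shares no such block, its label is uniform and independent of the others. Thus, for every label $a$,

$$\Pr[w\text{ has label }a\mid\alpha]\le\frac1q+\frac k{\varepsilon q^2}\le\frac2q.$$

Given all labels and the tags of $T$, any facility outside $T$ receives a specified tag with probability at most $1/(N-k)$. At most $k\nu$ facilities are near a member of $T$. For an assignment $F$ of $T$ and an unused location $y$, we conclude that

$$\sum_wp(F,\ w\to y)\le p(F)\,\frac{k\nu+2^M(2/q)^J}{N-k}\le\frac{p(F)}k.$$

Lemma 4.5 now gives a complete semidefinite extension. Average it over all isometries of $\{0,1\}^{d'}$. This preserves both properties and does not change $D=D(p)$.

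*Cut-consistency.* After averaging, the first moments of the $\sigma_i(u)$ vanish, as do the moments of $\sigma_i(u)\sigma_j(v)$ for $i\ne j$. The moment of $\sigma_i(u)\sigma_i(v)$ is $1-2D_{uv}/d'$. It therefore suffices to find one random sign vector with sum zero that separates $u$ and $v$ with probability $D_{uv}/d'$. We can then take $d'$ independent copies, each multiplied by an independent uniform sign.

For $u,v\in V$, the construction gives

$$D_{uv}=4J\Bigl(1-\frac1q\Bigr)\frac{1-P_{uv}}2+b\,\frac{1-\Gamma_{uv}}2.\tag{8}$$

On $V$, use the sign vector associated with $P$ with probability $4J(1-1/q)/d'$, and the one associated with $\Gamma$ with probability $b/d'$. Otherwise use a constant vector. This is possible because $4J+b\le d'$. Since $|V|\le2^{d'}/2$, the vector can be extended to one with sum zero. Choose the extension uniformly.

Let $\hat D$ be $d'$ times the resulting matrix of separation probabilities. Then $\hat D=D$ on $V\times V$. Both matrices are symmetric with zero diagonal, are invariant under permutations of the new facilities, and have all row sums equal to $d'2^{d'}/2$. The row sums at old facilities determine the entries between old and new facilities. The row sums at new facilities then determine the rest. Hence $\hat D=D$.

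*Cost.* On an edge, $\rho(u+v)=1-2\varepsilon$, so $1-P_{uv}\le(4k+5)\varepsilon$. By (8), together with $J\le4M/\lambda$ and $b\le2M/\lambda^2$,

$$D_{uv}\le2J(4k+5)\varepsilon+b\le(32k+42)M/\lambda^2\le53kM/\lambda^2.\qquad\square$$

### 4.4 Proof of Theorem 2.6(ii)

Put $K=2^{d-d'}$, and divide the $n$ facilities into $K$ groups of size $2^{d'}$. Let $A$ be the adjacency matrix of the graph that has one copy of $G$ in each group and no other edges. This matrix does not depend on $k$. Let $w$ be the sum of its entries. Corollary 4.2, applied to each copy, gives

$$\mathrm{OPT}(A)\ge\frac{c_1M}{8\lambda}\,w.\tag{9}$$

Divide the hypercube into $K$ parallel subcubes of dimension $d'$. Suppose $t\le K/d$ facilities have prescribed locations, where $t=0$ is allowed. Choose $t$ groups containing these facilities and $t$ subcubes containing their locations. Extend the prescription to a fixed bijection between the two unions. Match the remaining groups to the remaining subcubes, and use Proposition 4.6 in each of them. For a set of at most $k$ facilities, take the product of the distributions of its parts.

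This product is a complete $k$-local assignment. Let $m$ be its vector of first moments $p(u\to x)$. Then $W-mm^T$ is block diagonal. The block of the fixed part is zero. Every other block is positive semidefinite, because it is the moment matrix of the forms $z_{ux}-m_{ux}$ in one group. Thus the product is semidefinite.

For cut-consistency, draw the sign vectors of the different groups independently, and give all coordinates that are already determined their actual values. Each of the $d$ resulting vectors has sum zero, and the moments agree with those of the product.

The $t$ fixed groups cost at most $d\cdot tw/K\le w$. The total cost is therefore at most

$$(53kM/\lambda^2+1)\,w\le54kMw/\lambda^2.$$

Comparison with (9) proves the theorem with $c=c_1/432$. $\square$

## 5 Conclusions

For nonnegative flows, full use of the cut and row structure of the Hamming matrix lowers the gap of the model in [19] from order $\log n$ to order $\log\log n$. The DNN relaxation and any fixed number of RLT levels do not lower this order further. On our examples, a branch-and-bound method that uses these bounds cannot close any node obtained by fixing at most $n/(d\,2^{\lceil d^{2/3}\rceil})$ facilities. These statements are asymptotic. The threshold $d_0$ is very large, and they make no prediction about instances of benchmark size.

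Three questions remain. First, we do not know the correct dependence of the gap on $k$. Our lower bound tends to infinity for $k=o(\log\log n)$. Secondly, the construction imposes semidefiniteness only on second moments, so it does not treat the higher levels of the Lasserre hierarchy. Thirdly, for a general region of locations it guarantees only the inequalities on at most $k$ facilities. It would be interesting to know whether imposing the whole Boolean quadric polytope on every region gives a constant gap.

## References

[1] W.P. Adams, M. Guignard, P.M. Hahn and W.L. Hightower. A level-2 reformulation-linearization technique bound for the quadratic assignment problem. *European J. Oper. Res.*, 180, 2007.

[2] W.P. Adams and T.A. Johnson. Improved linear programming-based lower bounds for the quadratic assignment problem. In *Quadratic Assignment and Related Problems*, DIMACS Series, 1994.

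[3] B. Barak, P. Gopalan, J. Håstad, R. Meka, P. Raghavendra and D. Steurer. Making the long code shorter. *SIAM J. Comput.*, 44, 2015.

[4] A. Bhattacharyya, S. Kopparty, G. Schoenebeck, M. Sudan and D. Zuckerman. Optimal testing of Reed–Muller codes. *Proc. FOCS*, 2010. arXiv:0910.0641.

[5] N.W. Brixius. An extended doubly nonnegative bound for the quadratic assignment problem. arXiv:2612.09820, 2026.

[6] P.C. Gilmore. Optimal and suboptimal algorithms for the quadratic assignment problem. *J. SIAM*, 10, 1962.

[7] A. Gupta, I. Newman, Y. Rabinovich and A. Sinclair. Cuts, trees and $\ell_1$-embeddings of graphs. *Combinatorica*, 24, 2004.

[8] D. Hou, T.P.D. Nguyen and K.-C. Toh. QUADS: An SDP-based branch-and-bound solver for the quadratic assignment problem. arXiv:2611.37131, 2026.

[9] R. Impagliazzo, L.A. Levin and M. Luby. Pseudo-random generation from one-way functions. *Proc. STOC*, 1989.

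[10] T. Kaufman and S. Lovett. Worst case to average case reductions for polynomials. *Proc. FOCS*, 2008.

[11] T. Kaufman, S. Lovett and E. Porat. Weight distribution and list-decoding size of Reed–Muller codes. *IEEE Trans. Inform. Theory*, 58, 2012.

[12] S. Khot and N.K. Vishnoi. The unique games conjecture, integrality gap for cut problems and embeddability of negative-type metrics into $\ell_1$. *J. ACM*, 62, 2015.

[13] R. Krauthgamer and J.R. Lee. The intrinsic dimensionality of graphs. *Combinatorica*, 27, 2007.

[14] E. Kushilevitz, R. Ostrovsky and Y. Rabani. Efficient search for approximate nearest neighbor in high dimensional spaces. *SIAM J. Comput.*, 30, 2000.

[15] E. Lawler. The quadratic assignment problem. *Management Science*, 9, 1963.

[16] F.J. MacWilliams and N.J.A. Sloane. *The Theory of Error-Correcting Codes*. North-Holland, 1977.

[17] A.J. McNeil and J. Nešlehová. Multivariate Archimedean copulas, $d$-monotone functions and $\ell_1$-norm symmetric distributions. *Ann. Statist.*, 37, 2009.

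[18] K.S. Meel and S. Akshay. Sparse hashing for scalable approximate model counting: theory and practice. *Proc. LICS*, 2020.

[19] H. Mittelmann and J. Peng. Estimating bounds for quadratic assignment problems associated with Hamming and Manhattan distance matrices based on semidefinite programming. *SIAM J. Optim.*, 20, 2010. Numbering follows the manuscript of September 17, 2010.

[20] A. Naor and R. Young. Vertical perimeter versus horizontal perimeter. *Ann. of Math.*, 188, 2018.

[21] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[22] OpenAI. Near-square-root logarithmic integrality gaps for uniform sparsest cut. Preprint, github.com/openai/math, 2026.

[23] OpenAI. Planar graph metrics embed into $L_1$ with constant distortion. Preprint, github.com/openai/math, 2026.

[24] P. Raghavendra and D. Steurer. Integrality gaps for strong SDP relaxations of unique games. *Proc. FOCS*, 2009.

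[25] Q. Zhao, S.E. Karisch, F. Rendl and H. Wolkowicz. Semidefinite programming relaxations for the quadratic assignment problem. *J. Combinatorial Optimization*, 2, 1998.
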